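\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{_{\alpha,\beta}}

\title{The Sharp Worst-Case Rate of the Random Greedy Fast Block Kaczmarz Method for Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random greedy fast block Kaczmarz (RGFBK) method of Ding and Wang samples $\alpha$ of the $m$ equations of a nonlinear system, keeps the $\beta$ with the largest residuals, and takes a pseudoinverse-free step. We determine its worst-case rate. If the Jacobian has row norms at most $R$ and singular values in $[\sigma,L]$, the expected squared error contracts by $1-c\nu$, where
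\[
\nu=\frac{\beta\sigma^2}{m\min\{\beta R^2,\ (1-\theta)R^2+\theta L^2\}},\qquad \theta=\frac{\alpha-1}{m-1},
\]
and $c$ depends only on the relaxation parameter and the tangential cone constant. This corrects the original estimate, and it improves the bounds based on the worst block by a factor that reaches order $\sqrt m$. For cone constants up to $1/2$, the one-step bound is optimal up to an absolute constant for all $\alpha$ and $\beta$. On a wide range of parameters the order $\nu$ is also optimal in the long run, even if the pseudoinverse is used. In particular, greedy selection can be slower than uniform selection by a factor of order $\sqrt m$. We also obtain the rate without the componentwise cone condition, both for a damped step under the ordinary cone condition and locally for the original method on square or analytic systems.
\end{abstract}

\noindent\emph{Keywords:} Nonlinear Kaczmarz method, random greedy sampling, worst-case rate, tangential cone condition.

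\section{Introduction}

This paper concerns row-action methods for the system
\begin{equation}\label{eq:problem}
F(x)=0,\qquad x\in D,
\end{equation}
where $D\subset\R^n$ is open, $m\ge2$, and $F=(F_1,\dots,F_m)^T$ is of class $C^1$. Large systems of this form come from integral equations and imaging, where a Newton step is often too costly. The nonlinear Kaczmarz method \cite{McC77,WLBG22} linearizes one equation at a time. Its block versions \cite{ZLT24} choose a set $I_k$ of equations and put
\begin{equation}\label{eq:pinv}
x_{k+1}=x_k-F'_{I_k}(x_k)^\dagger F_{I_k}(x_k).
\end{equation}
Averaged block methods \cite{Nec19,XY24} avoid the pseudoinverse by moving along one combination of the selected gradients.

A natural way to choose $I_k$ is to sample $\alpha$ equations uniformly and keep the $\beta$ with the largest residuals. For $\beta=1$ this is the sampling Kaczmarz--Motzkin rule \cite{DHN17,HM21}. Kawaguchi and Lu \cite{KL20} used the general rule for stochastic gradient descent. Zhang and Li \cite{ZL23} used it in \eqref{eq:pinv} for linear systems, and left the choice of $\alpha$ and $\beta$ open. Ding and Wang \cite{DW25} combined it with an averaged step relaxed by a parameter $\gamma$, which gives the RGFBK method. They assume a Jacobian of full column rank and the \emph{componentwise} tangential cone condition
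\begin{equation}\label{eq:ctcc}
|F_i(x)-F_i(y)-F_i'(x)(x-y)|\le\eta\,|F_i(x)-F_i(y)|\quad\text{for all }i,x,y,
\end{equation}
with $\eta<1/2$. Their Theorem 2.1 states that, for $0<\gamma<2(1-\eta)$, the expected squared error contracts by
\begin{equation}\label{eq:old}
1-\frac{2\gamma(1-\eta)-\gamma^2}{(1+\eta^2)\,\kappa\ab^2}.
\end{equation}
Here $\kappa\ab$ is the largest ratio of extreme nonzero singular values among the Jacobian blocks that can be selected.

This result leaves three difficulties. First, its proof needs every block to have full column rank, so that $\beta\ge n$, and the statement fails otherwise. For $F(x)=x$ and $\gamma=1$ we have $\kappa\ab=1$ and $\eta=0$. Thus \eqref{eq:old} predicts $x_1=0$, although a step changes only $\beta$ coordinates.

Second, the repair that follows from known arguments \cite{XY24,ZL23} replaces $\kappa\ab^{-2}$, up to a constant, by
\begin{equation}\label{eq:worst}
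\frac{\beta}{m}\,\frac{\sigma_{\min}^2(A)}{\max_{I}\sigma_{\max}^2(A_I)},\qquad A=F'(x_k).
\end{equation}
This charges every step for the worst block, however improbable that block is. A single cluster of $\beta$ nearly parallel rows removes all benefit of using blocks from the bound.

Third, Gao and Chen \cite[Proposition 3.1]{GC25} observed that \eqref{eq:ctcc} forces all level sets of each $F_i$ to be flat. It therefore excludes most nonlinear systems. The recent momentum method of Ding, Wang and Zou \cite{DWZ26} relaxes the rank assumption, but its analysis still uses \eqref{eq:ctcc} and the condition numbers of the selected blocks.

We address all three points. Theorem \ref{thm:main} gives a rate, valid for all $\alpha$ and $\beta$, in which the worst block is replaced by an average. It rests on a second moment inequality for the greedy block (Lemma \ref{lem:key}). Theorem \ref{thm:lower} gives matching lower bounds, which show when a larger sample slows the method down. Theorems \ref{thm:damped} and \ref{thm:local} keep the rate and dispense with \eqref{eq:ctcc}.

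Section 2 recalls the method and proves the convergence theorems. Section 3 contains the lower bounds and further examples, and Section 4 closes with some remarks.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. For $I\subset[m]$, $r_I$ and $A_I$ consist of the entries of $r\in\R^m$ and the rows of $A\in\R^{m\times n}$ indexed by $I$. We put $\sigma_{\max}(A)=\max_{\|e\|=1}\|Ae\|$ and $\sigma_{\min}(A)=\min_{\|e\|=1}\|Ae\|$. The diagonal part of a square matrix $G$ is $\operatorname{Diag}(G)$, and $\E_k$ is expectation conditional on the first $k$ iterations. Throughout, $1\le\beta\le\alpha\le m$, $\theta=(\alpha-1)/(m-1)$, and $J$ is a uniformly random $\alpha$-element subset of $[m]$. Define
\begin{align*}
\|r\|\ab^2&=\E\max_{I\subset J,\ |I|=\beta}\|r_I\|^2,\\
\Lambda\ab(A)&=\min\Big\{\max_{|I|=\beta}\sigma_{\max}^2(A_I),\ \lambda_{\max}\big((1-\theta)\operatorname{Diag}(AA^T)+\theta AA^T\big)\Big\}.
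\end{align*}
Up to scaling, $\|F(x)\|\ab^2$ is the ordered loss of \cite{KL20}. For $A$ of full column rank, the \emph{averaged greedy condition number} is given by
\begin{equation}\label{eq:chi}
\chi\ab^2(A)=\frac{\Lambda\ab(A)}{\min_{\|e\|=1}\|Ae\|\ab^2}.
\end{equation}
We say that $A$ \emph{has bounds} $(R,L,\sigma)$ if its rows have norm at most $R$, $\sigma_{\max}(A)\le L$ and $\sigma_{\min}(A)\ge\sigma>0$. With such bounds we associate
\begin{equation}\label{eq:nu}
\bar\Lambda=\min\{\beta R^2,\ (1-\theta)R^2+\theta L^2\},\qquad \nu=\frac{\beta\sigma^2}{m\bar\Lambda}.
\end{equation}

\section{The RGFBK method and its convergence rate}

At the iterate $x_k$, order the equations by decreasing $|F_i(x_k)|$, with ties going to the smaller index. Draw an independent copy $J_k$ of $J$, and let $I_k$ consist of its first $\beta$ elements in this order. Only the sampled residuals have to be computed. Given a weight vector $\omega_k\in\R^\beta$, the update is
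\begin{equation}\label{eq:update}
x_{k+1}=x_k-\gamma\,\frac{\omega_k^TF_{I_k}(x_k)}{\|F'_{I_k}(x_k)^T\omega_k\|^2+\lambda\|\omega_k\|^2}\,F'_{I_k}(x_k)^T\omega_k,
\end{equation}
with $x_{k+1}=x_k$ if the denominator vanishes. The RGFBK method is the case $\lambda=0$. (The square in the denominator is missing from the displayed update in \cite{DW25}, but is used in the proofs there.) A positive $\lambda$ gives the damped Polyak step of \cite{OX24}; see also \cite{GBGP22}. Among our convergence theorems, only Theorem \ref{thm:damped} uses damping.

\begin{algorithm}
\caption{The RGFBK method \cite{DW25}, with optional damping}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $\alpha$, $\beta$, $\gamma\in(0,2)$ and $\lambda\ge0$
\For{$k=0,1,2,\dots$}
\State Draw $J_k\subset[m]$ uniformly with $|J_k|=\alpha$.
\State Let $I_k$ contain the $\beta$ indices $i\in J_k$ for which $|F_i(x_k)|$ is largest.
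\State Apply \eqref{eq:update} with $\omega_k=F_{I_k}(x_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our first theorem needs \eqref{eq:ctcc} only when $y$ is the solution, and it allows every $\eta<1$.

\begin{assumption}\label{as}
There are a solution $x_*$ of \eqref{eq:problem} and a closed ball $B\subset D$, centered at $x_*$ and containing $x_0$, such that:
\begin{itemize}
\item[(i)] for some $\eta\in[0,1)$, $|F_i(x)-F_i'(x)(x-x_*)|\le\eta|F_i(x)|$ for all $i\in[m]$ and $x\in B$;
\item[(ii)] $F'(x)$ has full column rank for all $x\in B$.
\end{itemize}
\end{assumption}

The analysis uses an elementary proposition and one lemma.

\begin{pro}\label{pro}
The function $\|\cdot\|\ab$ is a norm, it is nondecreasing in each $|r_i|$, and $\|r\|\ab^2\ge\frac\beta m\|r\|^2$. If $A$ has bounds $(R,L,\sigma)$, then $\Lambda\ab(A)\le\bar\Lambda$ and $\chi\ab^{-2}(A)\ge\nu$.
\end{pro}

\begin{proof}
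For fixed $J$, the map $r\mapsto\max_I\|r_I\|$ is a seminorm that is nondecreasing in each $|r_i|$. Its root mean square has the same properties. The $\beta$ largest of $\alpha$ nonnegative numbers carry at least the fraction $\beta/\alpha$ of their sum. Hence $\|r\|\ab^2\ge\frac\beta\alpha\E\|r_J\|^2=\frac\beta m\|r\|^2$. The two terms in the definition of $\Lambda\ab(A)$ are at most $\beta R^2$ and $(1-\theta)R^2+\theta L^2$, respectively. The last claim now follows from \eqref{eq:chi}.
\end{proof}

For $\alpha=\beta$, inequality \eqref{eq:key} below is the standard second moment bound for uniform minibatches; see \cite{QR16}. The lemma shows that the constant for the whole sample remains valid for its greedy part. This is not automatic, because discarding rows can destroy cancellation. Bounding $\sigma_{\max}(A_J)$ by matrix concentration would introduce a logarithm of the dimension.

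\begin{lem}\label{lem:key}
Fix an ordering of $[m]$, and let $I$ consist of the first $\beta$ elements of $J$. For $A\ne0$ and $r\in\R^m$ put $X=\|r_I\|^2$ and $g=A_I^Tr_I$. Then
\begin{equation}\label{eq:key}
\E\|g\|^2\le\Lambda\ab(A)\,\E X.
\end{equation}
In particular, if $\lambda\ge0$ and $\|g\|^2+\lambda X$ vanishes only when $X=0$, then, with $0/0=0$,
\begin{equation}\label{eq:cs}
\E\,\frac{X^2}{\|g\|^2+\lambda X}\ge\frac{\E X}{\Lambda\ab(A)+\lambda}.
\end{equation}
\end{lem}

\begin{proof}
Put $G=AA^T$, $G_0=\operatorname{Diag}(G)$ and $\mu=\lambda_{\max}(G_0+\theta(G-G_0))$. Note that $\mu\ge G_{ii}$ for all $i$. Since $\|g\|^2\le\sigma_{\max}^2(A_I)X$, it suffices for \eqref{eq:key} to show $\E\|g\|^2\le\mu\E X$. This is clear if $\alpha=1$, so assume $\theta>0$.

Relabel the indices so that the ordering is $1,\dots,m$. Let $K_j=|J\cap\{1,\dots,j-1\}|$. Then $j\in I$ exactly when $j\in J$ and $K_j<\beta$. Put $p_j=\Pb(j\in I)$. For $i<j$,
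\[
\Pb(i,j\in I)=\Pb(i\in J,\ j\in J,\ K_j<\beta)=:q_j,
\]
and by symmetry this number does not depend on $i$. We need two of its properties.

For $2\le j<m$, use $K_{j+1}\ge K_j$ and then exchange the labels $j$ and $j+1$, which does not affect $K_j$. This gives
\[
q_{j+1}\le\Pb(1\in J,\ j+1\in J,\ K_j<\beta)=q_j.
\]
Next, conditioning a random variable to lie below a threshold cannot increase its mean. So for $j\ge2$ with $p_j>0$,
\[
(j-1)q_j=p_j\,\E[K_j\mid j\in J,\ K_j<\beta]\le p_j\,\E[K_j\mid j\in J]=p_j(j-1)\theta .
\]
If $p_j=0$, then $q_j=0$. Set $q_1=q_2$ and $q_{m+1}=0$. As $p_2\le\alpha/m=p_1$, we have
\begin{equation}\label{eq:q}
q_{j+1}\le q_j\le\theta p_j\qquad\text{for all }j\in[m].
\end{equation}

By the definition of $\mu$, every $w\in\R^m$ satisfies $\theta\, w^T(G-G_0)w\le\sum_i(\mu-G_{ii})w_i^2$. Apply this to $w=(r_1,\dots,r_l,0,\dots,0)^T$ for each $l$, and use \eqref{eq:q}:
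\begin{align*}
\sum_{i\ne j}q_{\max(i,j)}G_{ij}r_ir_j
&=\sum_{l=1}^m(q_l-q_{l+1})\sum_{i,j\le l,\ i\ne j}G_{ij}r_ir_j\\
&\le\frac1\theta\sum_{l=1}^m(q_l-q_{l+1})\sum_{i\le l}(\mu-G_{ii})r_i^2\\
&=\frac1\theta\sum_iq_i(\mu-G_{ii})r_i^2\ \le\ \sum_ip_i(\mu-G_{ii})r_i^2 .
\end{align*}
After adding $\sum_ip_iG_{ii}r_i^2$, the left side becomes $\E\|g\|^2$ and the right side becomes $\mu\E X$. This proves \eqref{eq:key}. Finally, the Cauchy--Schwarz inequality gives
\[
(\E X)^2\le\E\Big[\frac{X^2}{\|g\|^2+\lambda X}\Big]\ \E\big[\|g\|^2+\lambda X\big],
\]
and \eqref{eq:cs} follows from \eqref{eq:key}.
\end{proof}

In the remaining proofs we abbreviate
\[
e=x_k-x_*,\quad e^+=x_{k+1}-x_*,\quad r=F(x_k),\quad A=F'(x_k),\quad I=I_k,
\]
and use $X$ and $g$ as in the lemma. The ordering is determined by $x_k$. Hence the lemma applies conditionally, and $\E_kX=\|r\|\ab^2$.

\begin{thm}\label{thm:main}
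Let Assumption \ref{as} hold, let $\lambda=0$ and $0<\gamma<2(1-\eta)$, and put $c_\gamma=2\gamma(1-\eta)-\gamma^2$. Then the iterates of Algorithm \ref{alg} stay in $B$, and
\begin{equation}\label{eq:main}
\E_k\|x_{k+1}-x_*\|^2\le\left(1-\frac{c_\gamma}{(1+\eta)^2\,\chi\ab^2(F'(x_k))}\right)\|x_k-x_*\|^2 .
\end{equation}
Moreover, $F'$ has uniform bounds $(R,L,\sigma)$ on $B$, and for any such bounds
\begin{equation}\label{eq:explicit}
\E\|x_k-x_*\|^2\le\left(1-\frac{c_\gamma\,\nu}{(1+\eta)^2}\right)^k\|x_0-x_*\|^2 .
\end{equation}
\end{thm}

\begin{proof}
Let $x_k\in B$. By Assumption \ref{as}(i), $(Ae)_i=t_ir_i$ with $t_i\in[1-\eta,1+\eta]$. Thus $g^Te=\sum_{i\in I}t_ir_i^2\ge(1-\eta)X$, and $g=0$ only if $X=0$. Expanding the square, as in \cite{XY24,DW25}, gives
\begin{equation}\label{eq:path}
\|e\|^2-\|e^+\|^2=\frac{X}{\|g\|^2}\sum_{i\in I}\gamma(2t_i-\gamma)r_i^2\ \ge\ c_\gamma\frac{X^2}{\|g\|^2}.
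\end{equation}
Hence $x_{k+1}\in B$. By \eqref{eq:cs},
\begin{equation}\label{eq:dec}
\E_k\|e^+\|^2\le\|e\|^2-c_\gamma\frac{\|r\|\ab^2}{\Lambda\ab(A)} .
\end{equation}
Since $|r_i|\ge|(Ae)_i|/(1+\eta)$, Proposition \ref{pro} gives $\|r\|\ab\ge\|Ae\|\ab/(1+\eta)$. This proves \eqref{eq:main}. Uniform bounds exist because $B$ is compact and $F'$ is continuous with full column rank. Then \eqref{eq:explicit} follows from $\chi\ab^{-2}\ge\nu$ by taking expectations.
\end{proof}

The quantity $\chi\ab^{-2}$ is at least \eqref{eq:worst}, with the maximum taken over all blocks of size $\beta$. Section 3 shows that it can be larger by a factor of order $\sqrt m$. We add three comments.

\begin{itemize}
\item[(a)] For linear $F$, the step \eqref{eq:pinv} removes the projection of $e$ onto the row space of $A_I$, which contains $g$. It therefore decreases $\|e\|^2$ by at least $X^2/\|g\|^2$. So the theorem, with $\gamma=1$ and $\eta=0$, also holds for the method of \cite{ZL23}.

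\item[(b)] Inequality \eqref{eq:dec} does not use full column rank. Suppose that Assumption \ref{as}(i) holds on $\R^n$ for every solution, that the bounds $R$ and $L$ hold there, and that $\|F(x)\|\ge\sigma\operatorname{dist}(x,F^{-1}(0))$. Taking for $x_*$ a solution nearest to $x_k$, we find that the expected squared distance to the solution set contracts by $1-c_\gamma\nu$.

\item[(c)] If all selectable blocks have full column rank, \eqref{eq:path} also yields \eqref{eq:old}, and one may use the smaller factor. Indeed, the concave function $t\mapsto\gamma(2t-\gamma)-c_\gamma t^2/(1+\eta^2)$ is nonnegative at $t=1\pm\eta$, because $0<c_\gamma\le2\gamma$. Hence the decrease in \eqref{eq:path} is at least $c_\gamma\|A_Ie\|^2/\big((1+\eta^2)\sigma_{\max}^2(A_I)\big)$.
\end{itemize}

We next replace the componentwise condition by the ordinary tangential cone condition of \cite{HNS95}, again required only at the solution:
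\begin{equation}\label{eq:tcc}
\|F(x)-F'(x)(x-x_*)\|\le\eta\|F(x)\| .
\end{equation}
If $F'(x_*)$ has full column rank, then for every $\eta>0$ this holds near $x_*$. Stochastic gradient descent with unbiased sampling was studied under the ordinary condition in \cite{JZZ20}. Greedy selection is biased, and the bias limits the admissible $\eta$.

\begin{thm}\label{thm:damped}
Let $F(x_*)=0$. Suppose that on a set $B\subset D$ the Jacobian has bounds $(R,L,\sigma)$ and \eqref{eq:tcc} holds with $0<\eta<\sqrt{\beta/\alpha}$. Put $\zeta=\eta\sqrt{\alpha/\beta}$, $\gamma=1$ and $\lambda=\zeta\bar\Lambda/(1-\zeta)$. Then, whenever $x_k\in B$, Algorithm \ref{alg} satisfies
\[
\E_k\|x_{k+1}-x_*\|^2\le\left(1-\frac{(1-\zeta)^2}{(1+\eta)^2}\,\nu\right)\|x_k-x_*\|^2 .
\]
\end{thm}

\begin{proof}
Put $d=Ae-r$ and $t=X/(\|g\|^2+\lambda X)$, with $t=0$ if $X=0$. Then $e^+=e-tg$, $g^Te=X+r_I^Td_I$ and $t^2\|g\|^2=tX-\lambda t^2X$. Therefore
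\[
\|e^+\|^2=\|e\|^2-tX-\lambda t^2\|r_I\|^2-2t\,r_I^Td_I\le\|e\|^2-tX+\frac{\|d_I\|^2}{\lambda}.
\]
Since $I\subset J_k$, condition \eqref{eq:tcc} and Proposition \ref{pro} give
\[
\E_k\|d_I\|^2\le\frac\alpha m\|d\|^2\le\frac\alpha m\eta^2\|r\|^2\le\zeta^2\,\E_kX .
\]
By \eqref{eq:cs}, $\E_k[tX]\ge\E_kX/(\bar\Lambda+\lambda)$. So the expected decrease is at least
\[
\Big(\frac1{\bar\Lambda+\lambda}-\frac{\zeta^2}{\lambda}\Big)\E_kX=\frac{(1-\zeta)^2}{\bar\Lambda}\,\E_kX .
\]
It remains to use $\E_kX\ge\frac\beta m\|r\|^2$ and $(1+\eta)\|r\|\ge\|Ae\|\ge\sigma\|e\|$.
\end{proof}

The threshold $\sqrt{\beta/\alpha}$ depends on neither the dimension nor the conditioning. For $\beta\ge\alpha/4$ it admits every $\eta<1/2$.

Without damping, the step can be very long when the rows of a block are nearly dependent. This difficulty is absent from the local theory of single-row methods \cite{McC77}. The next theorem rules it out for two large classes of systems, with no cone condition and for all $\gamma\in(0,2)$.

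\begin{thm}\label{thm:local}
Let $F(x_*)=0$, and let $F'(x_*)$ have full column rank. Suppose that $m=n$, or that $F$ is real analytic near $x_*$. Let $\lambda=0$, $\gamma\in(0,2)$ and
\[
\rho>1-\frac{\gamma(2-\gamma)}{\chi\ab^2(F'(x_*))}.
\]
Then there is a ball $B$ centered at $x_*$ such that Algorithm \ref{alg} satisfies $\E_k\|x_{k+1}-x_*\|^2\le\rho\|x_k-x_*\|^2$ whenever $x_k\in B$.
\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$ and a block $I$, and regard $e$, $r$, $A$, $X$ and $g$ as functions of the current point $x$. We claim that, for all $x$ near $x_*$,
\begin{equation}\label{eq:claim}
X\le g^Te+\delta\|g\|\,\|e\| .
\end{equation}
If $m=n$, then $\|g\|\ge\sigma_{\min}(A)\|r_I\|$. Also $X-g^Te\le\|r_I\|\,\|r-Ae\|$ and $\|r-Ae\|=o(\|e\|)$. This gives \eqref{eq:claim}.

For analytic $F$ we adapt the classical proof of the Bochnak--\L ojasiewicz inequality \cite{BL71}. It uses the curve selection lemma \cite{Loj65}: if $x_*$ lies in the closure of a semianalytic set $Z$, there is a real analytic curve $x(t)$ with $x(0)=x_*$ and $x(t)\in Z$ for small $t>0$.

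The set $Z$ on which \eqref{eq:claim} fails is defined by the analytic inequalities $X-g^Te>0$ and $(X-g^Te)^2>\delta^2\|g\|^2\|e\|^2$. On $Z$ we have $X>0$, and hence $e\ne0$. Suppose that $Z$ accumulates at $x_*$, and take such a curve. Let $a$ and $b$ be the orders of vanishing of $e$ and $X$ along it. Since $X=O(\|e\|^2)$, we have $b\ge2a$. With dots denoting derivatives in $t$,
\[
t\dot e=ae+O(t\|e\|),\qquad t\dot X=bX(1+O(t)),\qquad \dot X=2g^T\dot e .
\]
It follows that $X\le\frac b{2a}X=g^Te+O(t)\|g\|\,\|e\|$. This contradicts $x(t)\in Z$ for small $t$, and proves the claim.

There are finitely many blocks, so \eqref{eq:claim} holds for all of them on one ball. There, $g=0$ implies $X=0$, and $s=X/\|g\|$ is at most $2\|e\|$. If $g\neq0$, then
\[
\|e^+\|^2=\|e\|^2-2\gamma s\frac{g^Te}{\|g\|}+\gamma^2s^2\le(1+8\delta)\|e\|^2-\gamma(2-\gamma)s^2 .
\]
The final bound also holds if $g=0$, with $s=0$. By \eqref{eq:cs}, $\E_ks^2\ge\|r\|\ab^2/\Lambda\ab(A)$. Now $r=F'(x_*)e+o(\|e\|)$, $\|\cdot\|\ab$ is a norm, and $\Lambda\ab$ is continuous. Hence
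\[
\E_ks^2\ge\big(\chi\ab^{-2}(F'(x_*))-o(1)\big)\|e\|^2\qquad\text{as }e\to0.
\]
Choose first $\delta$ and then $B$ small enough.
\end{proof}

If $B=\R^n$ in Theorem \ref{thm:damped}, the estimate can be iterated from any $x_0$. If $B$ is a closed ball of radius $R_0$ about $x_*$, then in the last two theorems the iterates may leave $B$, but this is unlikely from a good start. Let $\rho\in(0,1)$ be the contraction factor and $T$ the exit time. Then $\rho^{-\min(k,T)}\|x_{\min(k,T)}-x_*\|^2$ is a nonnegative supermartingale. Let $0<p<1$ and $\|x_0-x_*\|^2\le pR_0^2$. By the maximal inequality, with probability at least $1-p$ we have $T=\infty$ and
\[
\|x_k-x_*\|^2\le p^{-1}\rho^k\|x_0-x_*\|^2\qquad\text{for all }k .
\]

\section{Worst-case examples}

The examples of this section are analyzed exactly. The first shows that the rate $\nu$ cannot be improved.

\begin{exm}\label{ex:simplex}
A system with repeated rows.
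\end{exm}

Let $m=n\ell$, where $n$ is a multiple of $4$ and $\ell$ is a positive integer, and let $0<\varepsilon\le1$. Put
\[
u=n^{-1/2}(1,\dots,1)^T\in\R^n,\qquad C=\mathrm{Id}-(1-\varepsilon)uu^T .
\]
Form $A\in\R^{m\times n}$ by repeating each row of $C$ consecutively $\ell$ times. We call the $\ell$ copies a \emph{group}. Since $A^TA=\ell C^2$, the matrix $A$ has bounds $(1,\sqrt\ell,\varepsilon\sqrt\ell)$. After scaling, this family realizes every ratio $\sigma/L$, and every integer $L^2/R^2$ that divides $m/4$. For these bounds,
\begin{equation}\label{eq:M}
\nu=\frac{\varepsilon^2M}{n},\qquad M=\max\Big\{1,\ \frac{\beta}{1+\theta(\ell-1)}\Big\}.
\end{equation}
We shall use
\begin{equation}\label{eq:theta}
\frac\alpha n\le1+\theta(\ell-1)\le1+\frac\alpha n .
\end{equation}
The first inequality is affine in $\alpha$ and holds at $\alpha=1$ and $\alpha=m$. The second follows from $\theta\le\alpha/m$. In particular, $M\le n$ and $\nu\le\varepsilon^2$.

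For the statements about many iterations, we require
\begin{equation}\label{eq:range}
\beta\le\tfrac34n,\qquad\text{or}\qquad\alpha-\beta\ge\tfrac14m,\qquad\text{or}\qquad\alpha\ge\max\{2\beta,\ 8\log(1/\nu)\}.
\end{equation}
The choice $\alpha=\lfloor3m/4\rfloor$, $\beta=\lfloor\alpha/2\rfloor$ of \cite{DW25} satisfies the second alternative.

\begin{lem}\label{lem:groups}
Suppose that the residual is constant on each group, and let $N$ be the number of groups that meet the selected block.
\begin{itemize}
\item[(a)] $\E N\le3M$.
\item[(b)] If \eqref{eq:range} holds, then $\Pb(N>3n/4)\le\nu$.
\item[(c)] If $v\in\R^n$ has at most $j<n$ nonzero entries, then
\[
\|Cv\|^2\ge\Big(1-\frac jn\Big)\|v\|^2,\qquad (u^TCv)^2\le\frac{\varepsilon^2j}{n-j}\|Cv\|^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
By the rule for ties, each group occupies $\ell$ consecutive positions in the ordering.

(a) The position $S$ of the $\beta$th element of $J$ has mean $\beta(m+1)/(\alpha+1)\le\beta m/\alpha$. Also $N\le\min\{\beta,1+S/\ell\}$. If $\alpha\le n$, then \eqref{eq:theta} gives $M\ge\beta/2$, so $N\le2M$. If $\alpha>n$, it gives $M\ge\beta n/(2\alpha)$, so $\E N\le1+\beta n/\alpha\le3M$.

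(b) The event $N>3n/4$ requires $\beta>3n/4$. It also requires more than $\alpha-\beta$ elements of $J$ among the last $m/4$ positions. So it is impossible under the first two alternatives. The number $H$ of elements of $J$ in those positions has mean $\alpha/4$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} states that $\Pb(H\ge\E H+t\alpha)\le\exp(-2\alpha t^2)$. Under the third alternative, the probability is therefore at most $\Pb(H\ge\alpha/2)\le\exp(-\alpha/8)\le\nu$.

(c) Combine $(u^Tv)^2\le(j/n)\|v\|^2$ with $\|Cv\|^2=\|v\|^2-(1-\varepsilon^2)(u^Tv)^2$ and $u^TCv=\varepsilon u^Tv$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $A$ and $\nu$ be as in Example \ref{ex:simplex}, and let $\lambda=0$.
\begin{itemize}
\item[(i)] Let $\alpha$ and $\beta$ be arbitrary, $\eta\in[0,1)$ and $0<\gamma<2(1-\eta)$. There are $F$ and $x_0\neq0$ that satisfy Assumption \ref{as} with $x_*=0$ and $F'(x_0)=A$, and for which Algorithm \ref{alg} gives
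\[
\E\|x_1\|^2\ge\Big(1-\frac{24\,c_\gamma\,\nu}{(1-\eta)^2}\Big)\|x_0\|^2 .
\]
\item[(ii)] Let \eqref{eq:range} hold, and take $F(x)=Ax$, $x_0=u$ and $\gamma\in(0,2)$. For any weights $\omega_k$ in \eqref{eq:update}, chosen from the past and current samples,
\[
\E\|x_k\|\ge1-\Big(\frac{13\gamma}{2-\gamma}\,\nu k\Big)^{1/2}\qquad\text{for all }k .
\]
\item[(iii)] In the setting of (ii), suppose also that $\varepsilon\le(2-\gamma)/15$. Then Algorithm \ref{alg} satisfies
\[
\E\|x_k\|^2\ge\Big(1-\frac{104\gamma}{2-\gamma}\,\nu\Big)^k\qquad\text{for all }k .
\]
For $\gamma=1$, the same bound holds for the pseudoinverse iteration \eqref{eq:pinv} with the same selection rule.
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $\psi\in C^1(\R)$ that vanishes near $-\infty$ and satisfies
\[
|\psi'|\le\eta,\qquad \psi(0)=-\log(1-\eta),\qquad \psi'(0)=-\eta.
\]
For $\eta=0$ this means $\psi=0$. Put $\varphi(s)=s\exp\psi(\log|s|)$ and $\varphi(0)=0$. Then $\varphi(s)=s$ near $0$, $\varphi'>0$, and $|\varphi(s)-s\varphi'(s)|\le\eta|\varphi(s)|$. Also $\varphi(1)=1/(1-\eta)$ and $\varphi'(1)=1$. Hence $F_i(x)=\varphi((Ax)_i)$ satisfies Assumption \ref{as} on every ball about $0$.

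Choose $x_0$ so that the first $n/2$ entries of $Cx_0$ equal $1$ and the others equal $0$. Then $F'(x_0)=A$ and $\|x_0\|^2\ge(u^Tx_0)^2=n/(4\varepsilon^2)$. For $j\le n/2$, let $v_j$ be the number of elements of $I_0$ in group $j$, and put $v_j=0$ for $j>n/2$. We have
\[
X=\frac{\sum_jv_j}{(1-\eta)^2},\qquad g=\frac{Cv}{1-\eta},\qquad g^Tx_0=(1-\eta)X,
\]
so equality holds in \eqref{eq:path}. Moreover, $(\sum_jv_j)^2\le N\|v\|^2$, and $\|Cv\|^2\ge\|v\|^2/2$ by Lemma \ref{lem:groups}(c). With Lemma \ref{lem:groups}(a) and \eqref{eq:M} we obtain
\[
\|x_0\|^2-\E\|x_1\|^2\le\frac{2c_\gamma\E N}{(1-\eta)^2}\le\frac{6c_\gamma M}{(1-\eta)^2}\le\frac{24c_\gamma\nu}{(1-\eta)^2}\|x_0\|^2 .
\]

(ii) Put $\Delta_k=x_k-x_{k+1}$ and $b=(2-\gamma)/\gamma$. For any weights, $\Delta_k$ is $\gamma$ times the orthogonal projection of $x_k$ onto the span of $A_{I_k}^T\omega_k$. Thus
\begin{equation}\label{eq:energy}
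\|x_k\|^2-\|x_{k+1}\|^2=b\|\Delta_k\|^2 .
\end{equation}
Let $N_k$ be the number of groups that meet $I_k$. Then $\Delta_k=Cv$ for some $v$ with at most $N_k$ nonzero entries. Define
\[
\tau_k=\frac{4\varepsilon^2N_k}{n}+\mathbf 1_{\{N_k>3n/4\}} .
\]
By Lemma \ref{lem:groups},
\begin{equation}\label{eq:tau}
(u^T\Delta_k)^2\le\tau_k\|\Delta_k\|^2,\qquad \E_k\tau_k\le13\nu .
\end{equation}
Identity \eqref{eq:energy} gives $\sum_j\|\Delta_j\|^2\le1/b$. By the Cauchy--Schwarz inequality,
\[
1-\|x_k\|\le1-u^Tx_k=\sum_{j<k}u^T\Delta_j\le\Big(\frac1b\sum_{j<k}\tau_j\Big)^{1/2}.
\]
Take expectations and apply Jensen's inequality.

(iii) Put $P_k=(u^Tx_k)^2$, $Q_k=\|x_k\|^2-P_k$ and $\Psi_k=P_k-Q_k=2P_k-\|x_k\|^2$. By \eqref{eq:energy} and \eqref{eq:tau},
\[
\Psi_{k+1}-\Psi_k\ge-4\sqrt{P_k\tau_k}\,\|\Delta_k\|+b\|\Delta_k\|^2\ge-\frac{8\tau_k}{b}P_k+\frac b2\|\Delta_k\|^2 .
\]
Let $a=104\nu/b$. Since $\nu\le\varepsilon^2$, we have $a\le104\gamma(2-\gamma)/225<1$. Now use \eqref{eq:dec}, Proposition \ref{pro} and $\|Ax_k\|^2\ge\ell Q_k$:
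\[
b\,\E_k\|\Delta_k\|^2\ge\gamma(2-\gamma)\frac{\nu}{\varepsilon^2}Q_k\ge\frac{225\nu}{b}Q_k\ge2aQ_k .
\]
Therefore $\E_k\Psi_{k+1}\ge\Psi_k-aP_k+aQ_k=(1-a)\Psi_k$. Since $\Psi_0=1$, it follows that
\[
\E\|x_k\|^2\ge\E\Psi_k\ge(1-a)^k.
\]
The step \eqref{eq:pinv} is \eqref{eq:update} with $\gamma=1$ and $\omega_k=(A_IA_I^T)^\dagger r_I$. It satisfies \eqref{eq:dec} by comment (a) after Theorem \ref{thm:main}, so the same proof applies.
\end{proof}

For $\eta\le1/2$, the decrease in (i) is at most $216$ times the decrease guaranteed by \eqref{eq:main} with $\chi\ab^{-2}\ge\nu$. So the one-step bound has the right order in $\alpha$, $\beta$, $\gamma$ and $\eta$ simultaneously. By (ii), every choice of weights needs order $1/\nu$ iterations to halve the error. This includes the Gaussian weights suggested in \cite{DW25}.

For $\gamma=1$ and $\varepsilon\le1/15$, the long-run bound extends to the range $\beta>\max\{\alpha/2,3n/4\}$ with a different matrix. In this range $\nu\ge\varepsilon^2\beta/(n+\alpha)\ge3\varepsilon^2/10$. Take $m/2$ copies of each of the two rows $n^{-1/2}(1,\pm\varepsilon)$. This matrix has the same bounds as $A$. Start on one of the two solution lines. Each step then either does nothing or projects orthogonally onto the other line. Hence
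\[
\|x_k\|^2\ge\Big(\frac{1-\varepsilon^2}{1+\varepsilon^2}\Big)^{2k}\|x_0\|^2\ge(1-4\varepsilon^2)^k\|x_0\|^2\ge(1-14\nu)^k\|x_0\|^2 .
\]

To see the size of these effects, take $F(x)=Ax$ in Example \ref{ex:simplex}, with $n=\ell=\sqrt m$, $\beta=n/2$, $\gamma=1$ and $\varepsilon\le1/15$.
\begin{itemize}
\item For $\alpha=2\beta$ we have $\Lambda\ab(A)\le2$, while a block inside one group has $\sigma_{\max}^2(A_I)\ge3\beta/4$. So Theorem \ref{thm:main} improves \eqref{eq:worst} by a factor of at least $3\sqrt m/16$.
\item For uniform selection, $\alpha=\beta$, Theorem \ref{thm:main} gives $\E\|x_k\|^2\le(1-\varepsilon^2/3)^k$ from $x_0=u$. For fully greedy selection, $\alpha=m$, Theorem \ref{thm:lower} gives $\E\|x_k\|^2\ge(1-104\varepsilon^2/\sqrt m)^k$. Greedy selection is thus slower by a factor of order $\sqrt m$, with or without the pseudoinverse.
\end{itemize}

\begin{exm}
Limits of Theorems \ref{thm:damped} and \ref{thm:local}.
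\end{exm}

The threshold $\sqrt{\beta/\alpha}$ cannot be raised when $\alpha=m>\beta$. Let $n=1$ and $0<\delta<1$, and put $h(x)=1-\delta\tanh(\delta^{-1}\log|x|)$ with $h(0)=1+\delta$. Set $F_i(x)=xh(x)$ for $i\le\beta$ and $F_i(x)=x$ for $i>\beta$. Then $F$ is $C^1$, and $F'$ has uniform bounds $(R,L,\sigma)$. Since $|xh'(x)|\le1$ and $h\ge1-\delta$, condition \eqref{eq:tcc} holds on $\R$ with $\eta=\sqrt{\beta/m}/(1-\delta)$. At $x_0=1$ the block is $\{1,\dots,\beta\}$, and all its derivatives vanish. The iteration never moves, whatever $\gamma$ and $\lambda$ are.

For $m>n$, analyticity in Theorem \ref{thm:local} cannot be weakened to smoothness. Let $f(z)=\exp(-1/z^2)\sin(1/z)$ with $f(0)=0$, and take $\alpha=\beta=2$ and
\[
F(y,z)=\big(y+f(z),\ y-f(z),\ z\big)^T.
\]
This map is $C^\infty$, and $F'(0)$ has full column rank. At $(0,z)$, the block $\{1,2\}$ has probability $1/3$ and produces a step of length $\gamma|f(z)/f'(z)|$. The function $f$ has isolated critical points with $f\ne0$ arbitrarily close to $0$. So $\E\|x_1\|^2$ is unbounded as $x_0$ ranges over any neighborhood of the solution.

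\begin{exm}
The Broyden tridiagonal system used in \cite{DW25}.
\end{exm}

Let $F_i(z)=z_i(z_i/2-3)+z_{i-1}+2z_{i+1}-1$ for $i\in[m]$, with $z_0=z_{m+1}=0$. The level sets of $F_i$ are parabolic cylinders. Hence \eqref{eq:ctcc} fails on every ball, by \cite[Proposition 3.1]{GC25}.

Theorem \ref{thm:local} does apply. The map with components $3-(11-2z_{i-1}-4z_{i+1})^{1/2}$ sends $[-\sqrt2,0]^m$ into $[-\sqrt2,3-\sqrt{11}]^m$. By Brouwer's theorem it has a fixed point $x_*$ in the smaller cube, and $F(x_*)=0$. The diagonal entries of $F'(x_*)$ have moduli in $[\sqrt{11},3+\sqrt2]$, and its off-diagonal part has norm at most $3$. So $F'(x_*)$ has bounds $R=L=6+\sqrt2$ and $\sigma=\sqrt{11}-3$, for which $\nu>\beta/(550m)$. Near $x_*$, the expected squared error therefore contracts by
\[
1-\frac{\gamma(2-\gamma)}{550}\cdot\frac\beta m .
\]
For the parameters of \cite{DW25}, namely $\gamma=1.2$ and $\beta\approx3m/8$, this local factor stays away from $1$ as $m$ grows.

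\section{Concluding remarks}

The worst-case one-step rate of the RGFBK method has order $\nu$, as defined in \eqref{eq:nu}. This gives a worst-case answer to the question in \cite{ZL23} about the choice of parameters. Sample sizes up to order $\max\{\beta,mR^2/L^2\}$ lose only a constant factor against uniform selection, and they may gain through the norm $\|\cdot\|\ab$. Beyond that size, the rate decreases like $1/\alpha$ until it reaches the single-row value $\sigma^2/(mR^2)$. The same rate holds for a damped step under the ordinary cone condition, and locally for the original method on square or analytic systems.

Some cases remain open. The long-run lower bound is proved for $\sigma/L\le(2-\gamma)/15$, in the range \eqref{eq:range} and, when $\gamma=1$, also for all $\beta>\alpha/2$. For the other parameters we have shown only that the one-step bound is sharp. The threshold $\sqrt{\beta/\alpha}$ is shown to be exact only for $\alpha=m>\beta$.

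\end{document}
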